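# The Limits of Checking Acyclicity of Positive Preference Rules under Key Constraints on Metadata

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference rules specify which of two conflicting facts to keep when repairing an inconsistent knowledge base. Bienvenu, Bourgaux, Inoue and Jean (2025) showed that, for DL-Lite$_{\mathsf{core}}$ ontologies, one can decide in coNP whether positive rules always yield an acyclic relation. They left open how to exploit the knowledge that each fact has one date and that dates are totally ordered. We show that when dates are ordinary constants, as in their framework, this knowledge makes the problem undecidable, already for a single rule and a fixed ontology with one axiom. We then classify the problem for every fixed first-order theory and fixed typed schema of keys on the metadata attached to facts. If cycles of conflicting facts have bounded length, it is in polynomial time. Otherwise, it is undecidable for recursive schemas and, for bounded arity, PSpace-complete for the others. For rules without order comparisons, undecidability requires a stronger form of recursion, which we characterize.

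## 1 Introduction

An inconsistent knowledge base usually has many repairs, and a priority relation between conflicting facts helps to choose among them (Staworko, Chomicki, and Marcinkowski 2012). Bienvenu et al. (2025) proposed to generate this relation with *preference rules*, which may consult metadata such as dates and sources. Since priority relations must be acyclic, they asked whether a given ruleset yields an acyclic relation on every input. They proved this undecidable for first-order rule bodies. For positive bodies and binary denial constraints, they proved it decidable, and in coNP when arity is bounded.

Their test quantifies over all metadata, however implausible. It therefore rejects even the rule "prefer the more recent fact", because a fact could have two dates. They observe this in their Example 6, and leave as future work the design of tests that take unique and totally ordered dates into account.

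In this paper, we determine how far such tests can go. Section 2 recalls the framework. Section 3 introduces *metadata schemas*, which declare types and keys, and the property of theories that governs the complexity: whether conflicting facts can form arbitrarily long cycles. Section 4 contains the lower bounds. With dates as ordinary constants, the proposed extension is undecidable for two rules over *every* theory with long cycles, and for one rule over the ontology $\{\exists R\sqsubseteq\neg\exists R^-\}$. Over theories with long cycles, no schema brings the general problem below PSpace. Section 5 gives algorithms for all cases not shown undecidable, completing the classification in Table 1. Sections 6 and 7 cover related work and open questions. All proofs are in the appendix.

## 2 Preliminaries

We follow Bienvenu et al. (2025).

**Knowledge bases and conflicts.** A knowledge base (KB) $\mathcal K=(\mathcal D,\mathcal T)$ has a finite set $\mathcal D$ of facts over *data predicates* and a *theory* $\mathcal T$, which is a finite set of first-order sentences. There are infinitely many constants, and they denote distinct objects. A *$\mathcal T$-conflict* is an inclusion-minimal set of facts inconsistent with $\mathcal T$. The conflicts of $\mathcal K$ are the $\mathcal T$-conflicts contained in $\mathcal D$.

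**Preference rules.** A *meta-database* $\mathcal M$ gives each $\alpha\in\mathcal D$ its own identifier $\mathsf{id}(\alpha)$ and contains finitely many facts over separate *metadata predicates*, which may mention these identifiers. We often identify a fact with its identifier. A *positive rule* has the form
$$\mathsf{Cond}(x_1,x_2)\to\mathsf{pref}(x_1,x_2).$$
Its body is an existentially quantified conjunction of data atoms, metadata atoms, inequalities, and *id atoms* $x=\mathsf{id}(P(\vec t))$. Bodies are evaluated directly on $\mathcal D$ and $\mathcal M$. They may use predicates absent from $\mathcal T$, and constants other than identifiers. All rules in this paper are positive.

**Acyclicity.** Given a finite ruleset $\Sigma$, we write $\alpha\succ\beta$ if some body is true of $(\alpha,\beta)$ and some conflict of $\mathcal K$ contains both facts. The ruleset is *$\mathcal T$-acyclic* if $\succ$ is acyclic for all $\mathcal D$ and $\mathcal M$.

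**Example 1.** Let $\mathcal T_1=\{\exists R\sqsubseteq\neg\exists R^-\}$. If $R$ means "teaches", it says that no teacher is a course. Its conflicts are the sets $\{R(a,a)\}$ and the sets $\{R(a,b),R(b,c)\}$ with $a\ne b\ne c$. The rule
$$\sigma_{\mathsf{new}}:\quad \mathsf{Date}(x_1,d)\wedge\mathsf{Date}(x_2,d')\wedge d'<d\to\mathsf{pref}(x_1,x_2)$$
is not $\mathcal T_1$-acyclic, since nothing constrains the metadata predicates $\mathsf{Date}$ and $<$.

## 3 Acyclicity under Metadata Constraints

### 3.1 Metadata Schemas

**Definition 1.** A *schema* $\mathcal S$ has finitely many sorts, including $\mathsf{id}$ for facts and $\mathsf{ind}$ for their arguments. The sorts other than $\mathsf{id}$ are *value sorts*, each with its own infinite supply of constants. The schema declares finitely many *keyed predicates*
$$F:s_1\times\dots\times s_k\to s,$$
where $k\geq1$ and $s$ is a value sort. One of them is $\mathsf{Date}$, whose only argument sort is $\mathsf{id}$.

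The *graph* of $\mathcal S$ has the edge $\mathsf{ind}\to\mathsf{id}$ and the edges $s_i\to s$ of each keyed predicate. We require all its cycles to be reachable from $\mathsf{id}$, so that any recursion concerns metadata attached to facts.

**Definition 2.** A well-sorted meta-database *conforms* to $\mathcal S$ if:

- for each keyed $F$ and tuple $\vec c$, it contains at most one fact $F(\vec c,d)$;
- each fact of $\mathcal D$ has a date;
- $<$ is a strict total order on its constants of each value sort.

Other metadata predicates are unconstrained. A well-sorted ruleset is *$(\mathcal T,\mathcal S)$-acyclic* if $\succ$ is acyclic for all $\mathcal D$ and all conforming $\mathcal M$.

We write $\mathrm{Acyc}(\mathcal T,\mathcal S)$ for the problem of deciding this. Its only input is the ruleset. A ruleset is *order-free* if it does not use $<$.

**Definition 3.** A schema is *recursive* if its graph has a cycle. A simple cycle is *plain* if it avoids $\mathsf{ind}$ and each of its sorts is an argument sort of exactly one keyed predicate, which has $k=1$. A schema is *branching* if it has a simple cycle that is not plain.

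**Example 2.** Bienvenu et al. separate only identifiers from other constants. Their Example 6 thus corresponds to the schema $\mathcal S_0$ whose only keyed predicate is $\mathsf{Date}:\mathsf{id}\to\mathsf{ind}$. This schema is branching, and $\{\sigma_{\mathsf{new}}\}$ is $(\mathcal T,\mathcal S_0)$-acyclic for every $\mathcal T$.

The metadata in their experiments fits the non-recursive schema
$$\mathsf{Date}:\mathsf{id}\to\mathsf{date},\qquad \mathsf{Source}:\mathsf{id}\to\mathsf{src},\qquad \mathsf{Reliability}:\mathsf{src}\to\mathsf{level}.$$
Adding $\mathsf{Parent}:\mathsf{src}\to\mathsf{src}$ makes it branching. If we then drop $\mathsf{Reliability}$, it is recursive but not branching.

### 3.2 Theories with Long Cycles

**Definition 4.** Write $\alpha\sim\beta$ if some $\mathcal T$-conflict contains both facts. Let $G_{\mathcal T}$ be the graph on all possible facts with edge relation $\sim$. The theory has *long cycles* if $G_{\mathcal T}$ has arbitrarily long simple cycles, and *short cycles* otherwise.

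This property has a finite test. In particular, it is decidable for denial constraints, whose conflicts have bounded size.

**Theorem 1.** *From $\mathcal T$ one can compute a number $N$ such that $\mathcal T$ has long cycles iff $G_{\mathcal T}$ has a simple path with $N$ vertices.*

For two common languages there is a direct criterion. Roles below may be inverse roles.

**Proposition 1.** *Every set of functional dependencies containing a non-trivial one has long cycles. A DL-Lite$_{\mathsf{core}}$ ontology has long cycles iff it entails*

1. *$\exists R\sqsubseteq\neg\exists R'$ for some satisfiable roles $R,R'$, or*
2. *$\exists R\sqsubseteq\neg A$ and $\exists R^-\sqsubseteq\neg B$ for some satisfiable role $R$ and satisfiable concept names $A,B$.*

**Example 3.** The ontology $\mathcal T_1$ has long cycles. The university ontology in Example 1 of Bienvenu et al. has short cycles, but acquires long ones if we add $\exists\mathsf{Teach}^-\sqsubseteq\neg\mathsf{Fac}$.

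| Schema | Short cycles | Long cycles | Long cycles, order-free rules |
|---|---|---|---|
| non-recursive | in PTime | PSpace-complete† | PSpace-complete† |
| recursive, not branching | in PTime | undecidable | decidable |
| branching | in PTime | undecidable | undecidable |

*Table 1: Complexity of $\mathrm{Acyc}(\mathcal T,\mathcal S)$ for every fixed $\mathcal T$ and $\mathcal S$. Entries marked † assume a fixed bound on the arity of data predicates, no smaller than the arities in $\mathcal T$. They remain decidable without it.*

## 4 Lower Bounds

### 4.1 Unique and Ordered Dates

We start with the extension proposed by Bienvenu et al.

**Theorem 2.** *If $\mathcal T$ has long cycles, then $\mathrm{Acyc}(\mathcal T,\mathcal S_0)$ is undecidable, even for sets of two rules that are each $(\mathcal T,\mathcal S_0)$-acyclic on their own.*

Once dates are unique, "the date of $R(a,b)$" is a binary function, whose values can be arguments of further facts. A date can then point to a configuration of a counter machine. The first rule is $\sigma_{\mathsf{new}}$ with extra conditions that perform one machine step. The second restarts the machine when it halts. Dates cannot decrease all the way around a cycle, so every cycle contains a complete computation.

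The two rules can be merged by letting the way in which two facts conflict select between them.

**Theorem 3.** *$\mathrm{Acyc}(\mathcal T_1,\mathcal S_0)$ is undecidable even for a single rule whose body uses only the predicates $R$, $\mathsf{Date}$ and $<$.*

### 4.2 Arbitrary Schemas

One might hope to recover the coNP bound by giving dates their own sort or by forbidding comparisons. Unless coNP = PSpace, neither suffices.

**Theorem 4.** *Let $\mathcal T$ have long cycles. Then $\mathrm{Acyc}(\mathcal T,\mathcal S)$ is:*

- *(a) PSpace-hard for every $\mathcal S$, even for order-free rules;*
- *(b) undecidable if $\mathcal S$ is recursive;*
- *(c) undecidable for order-free rules if $\mathcal S$ is branching.*

*The reductions use no data predicate of arity larger than the maximum in $\mathcal T$.*

By (c), uniqueness of dates alone causes undecidability over $\mathcal S_0$. So does a fully typed schema in which sources have a parent and a reliability. The reduction for (c) has no decreasing date with which to force a restart, so it must account for cycles that never visit an initial configuration. We therefore reduce from the existence of periodic configurations of Turing machines.

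## 5 Upper Bounds

We now show that the hypotheses of Theorem 4 cannot be weakened. For (a), this assumes PTime ≠ PSpace.

**Theorem 5.** *If $\mathcal T$ has short cycles, then $\mathrm{Acyc}(\mathcal T,\mathcal S)$ is in PTime for every $\mathcal S$.*

**Theorem 6.** *If $\mathcal S$ is non-recursive, then $\mathrm{Acyc}(\mathcal T,\mathcal S)$ is decidable for every $\mathcal T$. It is in PSpace if the arity of data predicates is bounded.*

The remaining case concerns order-free rules over recursive schemas whose simple cycles are all plain. Chains $\alpha_0\succ\dots\succ\alpha_n$ (with repetitions allowed) can still simulate counter machines. However, a ruleset that admits arbitrarily long chains must also admit a cycle.

**Theorem 7.** *Let $\mathcal S$ be non-branching. An order-free ruleset is $(\mathcal T,\mathcal S)$-acyclic iff the length of $\succ$-chains is bounded over all datasets and conforming meta-databases. Hence $\mathrm{Acyc}(\mathcal T,\mathcal S)$ is decidable for order-free rules.*

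The rule $\sigma_{\mathsf{new}}$ over $\mathcal T_1$ shows that this equivalence fails with comparisons.

## 6 Related Work

The closest results are Theorems 3 and 4 and Corollary 1 of Bienvenu et al. (2025). Their undecidability proof places an arbitrary first-order sentence in a rule body, whereas satisfiability of our bodies is in polynomial time (Lemma 2). The later work of Bienvenu et al. (2026) takes the priority relation as input. Fagin et al. (2016) study acyclicity of priorities defined by document spanners, a different setting. We know of no earlier result on acyclicity of preference rules under metadata constraints.

Several of our tools come from verification. Functional dependencies are known to make verification of artifact systems undecidable (Deutsch et al. 2009), and cycles of foreign keys affect its complexity (Deutsch, Li, and Vianu 2016). Simulating counters with uninterpreted functions is standard (see Mathur, Madhusudan, and Viswanathan 2019). Theorem 6 applies the amalgamation method of Bojańczyk, Segoufin, and Toruńczyk (2013). The conditional equalities in Theorem 3 are familiar from work on covers (Gulwani and Musuvathi 2008). Theorem 4(a) is akin to the PSpace-hardness of consistency for CP-nets (Goldsmith et al. 2008).

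Verification concerns runs from an initial state, whereas a preference cycle has no distinguished start. This explains why the boundary moves for order-free rules, and it connects the problem to periodicity of machines (Kari and Ollinger 2008; Cassaigne, Ollinger, and Torres-Avilés 2017). The existence of periodic configurations is also undecidable for counter machines (Blondel, Cassaigne, and Nichitiu 2002). This does not contradict Theorem 7, since a list that never reaches zero acts as an infinite counter. One step in the proof of that theorem adapts the standard argument that countable compact dynamical systems have periodic points.

## 7 Conclusion and Future Work

For theories with long cycles, no sound and complete acyclicity test for positive rules can take unique, ordered dates into account while dates remain ordinary constants. Non-recursive typing restores decidability, with PSpace-completeness at bounded arity.

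We leave open the exact complexity of the case settled by Theorem 7 for recursive schemas, and the complexity when a non-recursive schema is part of the input. Our reductions also use many constants or auxiliary predicates, so it would be useful to identify tractable rule languages that limit them.

## A Appendix: Omitted Proofs

### A.1 Worlds

Fix $\mathcal T$, $\mathcal S$ and $\Sigma$. Let $\Pi$ consist of the data predicates of $\mathcal T$ and $\Sigma$ and a new unary predicate $U$. Let $C_0$ consist of their constants and one more constant of each value sort.

A *world* $W$, possibly infinite, has:

- for each value sort $s$, a linearly ordered set $W_s$ containing the constants of $C_0$ of that sort;
- the set $W_{\mathsf{id}}$ of all facts over $\Pi$ with arguments in $W_{\mathsf{ind}}$;
- a total function for each keyed predicate.

Data atoms and unconstrained metadata atoms are always true in a world. Any collection of partial functions and acyclic comparisons extends to a world, so we only specify the values we need.

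Permutations of constants that fix those of $\mathcal T$ preserve $\mathcal T$-conflicts. Moreover, facts over predicates outside $\mathcal T$ belong to no conflict. Thus $\sim$ is described by a finite list of *patterns*, each giving two predicates and the equalities among their arguments and the constants of $\mathcal T$. This defines $\sim$ in every world. As $\mathcal T$ is fixed, algorithms may use the list.

Write $\alpha\rhd\beta$ in $W$ if $\alpha\sim\beta$ and some rule body is true of $(\alpha,\beta)$.

**Lemma 1.** *There is a $\succ$-cycle (resp. chain) of length $n$ over some dataset and conforming meta-database iff some world has a $\rhd$-cycle (resp. chain) of length $n$.*

*Proof.* Given a dataset, replace each fact whose predicate is outside $\Pi$ by $U(c)$ with $c$ fresh, keeping its metadata. Such facts match no data or id atom and are in no conflict, so $\succ$ is preserved. Take all constants involved, and extend the functions and orders to a world.

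Conversely, choose a satisfying assignment of a body for each edge, and regard the finitely many values used as constants. Choose also a $\mathcal T$-conflict containing the two ends of each edge. Let $\mathcal D$ contain these conflicts, the facts assigned to variables, and the instantiated data atoms. Let $\mathcal M$ contain the instantiated metadata atoms. Give a date to each fact that lacks one, and complete the orders. Then $\mathcal M$ conforms and every chosen edge belongs to $\succ$. ∎

For each rule and each pattern, add to the body id atoms and inequalities saying that $(x_1,x_2)$ has that pattern. Delete the data atoms and unconstrained metadata atoms. We call the resulting conjunctions *links*. There are $O(|\Sigma|)$ links, and together they define $\rhd$.

The *chain formula* of a sequence of links conjoins variable-disjoint copies of them and equates each $x_2$ with the next $x_1$. The *cycle formula* also equates the last $x_2$ with the first $x_1$.

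Let $\Phi$ be a conjunction of copies of links and equalities. A *congruence* is a sort-respecting equivalence $\approx$ on its variables and constants that contains its equalities and satisfies:

- **(C1)** if $F(\vec u,v)$ and $F(\vec u',v')$ are keyed atoms of $\Phi$ and $\vec u\approx\vec u'$, then $v\approx v'$;
- **(C2)** if $x=\mathsf{id}(P(\vec u))$ and $x'=\mathsf{id}(P(\vec u'))$ are in $\Phi$, then $x\approx x'$ iff $\vec u\approx\vec u'$.

A congruence *clashes* if it relates two distinct constants, the two sides of an inequality, or the left sides of id atoms with different predicates. It also clashes if the comparisons form a cycle on its classes. The next lemma is ordinary congruence closure (Nelson and Oppen 1980).

**Lemma 2.** *$\Phi$ is satisfiable in a world iff some congruence does not clash, iff the least congruence does not clash. For finite $\Phi$, this can be tested in polynomial time.*

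*Proof.* Equality under a satisfying assignment is a congruence without a clash.

Conversely, take such a congruence and use its classes of value sorts as elements. Map each class of sort $\mathsf{id}$ to the fact prescribed by an id atom, or to $U(c)$ with $c$ fresh if there is none. By (C2) and the absence of clashes, this map is well defined and injective. By (C1), the keyed atoms define partial functions. Extend these and the comparisons to a world.

Clashes persist when a congruence grows. The least congruence is obtained by applying (C1) and (C2) exhaustively, and each application merges classes. ∎

A *subworld* of $W$ is a world contained in $W$ with the induced functions and orders. Edges of $\rhd$ in a subworld remain edges in $W$. We write $\langle\vec a\rangle$ for the least subworld containing $\vec a$.

**Lemma 3.** *If $B$ is a subworld of both $W$ and $W'$, then, after renaming elements outside $B$, both are subworlds of one world.*

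*Proof.* Rename so that $W_s\cap W'_s=B_s$ for each value sort, and take unions. A fact belongs to both worlds iff it belongs to $B$. Hence the functions agree wherever both are defined. The union of two linear orders that agree on their intersection is acyclic. Extend to a world. ∎

### A.2 Proofs for Section 3

**Proof of Theorem 1.** Let $\mathcal T$ have $c$ constants and at most $p$ predicates of arity at most $m$, where $p,m\ge1$. Put
$$b=p(2m+c)^m,\qquad k=b(b+1)+1,\qquad N=b\,m!\,k^m.$$
Long cycles clearly give a path with $N$ vertices. Conversely, consider such a path.

Associate with each fact its set of constants outside $\mathcal T$. Each set arises from at most $b$ facts, so there are at least $m!\,k^m$ sets. The sunflower lemma (Erdős and Rado 1960) says that any family of more than $m!(k-1)^m$ sets of size at most $m$ contains $k$ sets whose pairwise intersections all coincide. Choose one fact for each of these $k$ sets. Let $Z$ consist of the common intersection and the constants of $\mathcal T$.

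Up to permutations fixing $Z$ pointwise, there are at most $b$ facts over the predicates of $\mathcal T$. So $b+2$ of the chosen facts are images of one another. Being distinct, each has a constant outside $Z$. They delimit $b+1$ segments of the path, while at most $b$ facts on the path have all their constants in $Z$. Hence there is a segment $P$ in which every fact has a constant outside $Z$. Its ends have the form $\gamma(\vec y)$ and $\gamma(\vec z)$, where $\gamma$ is an atom with constants in $Z$, and $\vec y,\vec z$ are disjoint tuples of distinct constants outside $Z$.

For $n\ge4$, take disjoint fresh tuples $\vec y_1,\dots,\vec y_n$. Let $P_i$ be a copy of $P$ that fixes $Z$, sends $(\vec y,\vec z)$ to $(\vec y_i,\vec y_{i+1})$, and sends all other constants to new ones. Indices are taken modulo $n$. Two different copies meet iff their indices are consecutive.

Take a shortest path in $P_2\cup\dots\cup P_n$ from $P_1\cap P_2$ to $P_1\cap P_n$. Its interior avoids $P_1$. Its first edge is in $P_2$, its last is in $P_n$, and successive edges lie in copies whose indices differ by at most one. It therefore has at least $n-1$ edges. Joining its ends inside $P_1$ gives a simple cycle of length at least $n$. ∎

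**Proof of Proposition 1.** Given a non-trivial dependency, take a position on its right side but not its left. Facts that differ only there form an infinite clique.

For DL-Lite$_{\mathsf{core}}$, condition 1 gives an infinite complete bipartite graph between facts $R(a,b_i)$ and $R'(a,c_j)$. Condition 2 gives the cycles
$$A(a_1),\,R(a_1,b_1),\,B(b_1),\,R(a_2,b_1),\,A(a_2),\,\dots,\,B(b_n),\,R(a_1,b_n).$$

For the converse, recall that conflicts have at most two facts, and that the facts of a binary conflict assert disjoint basic concepts of a common constant (Calvanese et al. 2007). If both conditions fail, no two distinct role facts are adjacent, and all concept facts adjacent to a given role fact concern one constant. Adjacent concept facts also share their constant. So the concept facts on a simple cycle all concern one constant and make up at least half of the cycle. Its length is at most twice the number of concept names. ∎

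### A.3 Proofs for Section 4

A *two-counter machine* has an initial state $q_0$ and a final state $q_f\ne q_0$. Each non-final state either increments a counter and moves to a state $q'$, or tests a counter. A test moves to $q'$ if the counter is zero, and otherwise decrements it and moves to $q''$. It is undecidable whether the machine *halts*, that is, reaches $q_f$ from $(q_0,0,0)$ (Minsky 1967).

**Proof of Theorem 2.** Take such a machine $M$, and let final configurations be their own successors. Let $R$ be a binary predicate outside $\mathcal T$, and write $a\cdot b$ for the date of $R(a,b)$. The equation $a\cdot b=c$ abbreviates
$$\exists x\,(x=\mathsf{id}(R(a,b))\wedge\mathsf{Date}(x,c)).$$
Nested products and equations between products are expressed with additional variables.

We use as constants the states of $M$ and $\mathsf{st},\mathsf c_1,\mathsf c_2,\mathsf{pred},\mathsf{zero},\mathsf{yes},\mathsf{no},0$. Put
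$$\mathsf{Cfg}(d;p,a_1,a_2):=\ d\cdot\mathsf{st}=p\ \wedge\ d\cdot\mathsf c_1=a_1\ \wedge\ d\cdot\mathsf c_2=a_2 .$$
An element $a$ *codes* zero if $a\cdot\mathsf{zero}=\mathsf{yes}$. It codes $n+1$ if $a\cdot\mathsf{zero}=\mathsf{no}$ and $a\cdot\mathsf{pred}$ codes $n$. An element $d$ codes $(q,n_1,n_2)$ if $\mathsf{Cfg}(d;q,a_1,a_2)$ holds with $a_i$ coding $n_i$.

For each state $q$, a formula $\theta_q$ says that $w\cdot q$ would be the next configuration if the current state were $q$. For an increment of the first counter, it is
$$\exists b\,\big(b\cdot\mathsf{zero}=\mathsf{no}\wedge b\cdot\mathsf{pred}=a_1\wedge\mathsf{Cfg}(w\cdot q;q',b,a_2)\big).$$
For a test of the first counter, it is
$$\exists u\,\big(w\cdot q=u\cdot(a_1\cdot\mathsf{zero})\wedge\mathsf{Cfg}(u\cdot\mathsf{yes};q',a_1,a_2)\wedge\mathsf{Cfg}(u\cdot\mathsf{no};q'',a_1\cdot\mathsf{pred},a_2)\big).$$
The second counter is symmetric, and $\theta_{q_f}$ is $\mathsf{Cfg}(w\cdot q_f;q_f,a_1,a_2)$. Define
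$$\mathsf{Step}(d,d'):=\exists p,a_1,a_2,w\,\Big(d'<d\wedge\mathsf{Cfg}(d;p,a_1,a_2)\wedge w\cdot p=d'\wedge\bigwedge_q\theta_q\Big),$$
$$\mathsf{Reset}(d,d'):=\ d\cdot\mathsf{st}=q_f\wedge\mathsf{Cfg}(d';q_0,0,0)\wedge 0\cdot\mathsf{zero}=\mathsf{yes}.$$

*Claim A. If a world has a cyclic sequence in which each consecutive pair satisfies $\mathsf{Step}$ or $\mathsf{Reset}$, then $M$ halts.*

Label each pair with a formula that it satisfies. Since $\mathsf{Step}$ is strictly decreasing, some label is $\mathsf{Reset}$. The element after it codes $(q_0,0,0)$. If $d$ codes a configuration with state $q$ and $\mathsf{Step}(d,d')$ holds, then $d'=w\cdot q$ codes its successor by $\theta_q$. Following the cycle up to the next $\mathsf{Reset}$, possibly the same one, therefore follows the computation of $M$ to $q_f$.

*Claim B. If $M$ halts, then for all large $L$ we can partially define $\cdot$ and $<$ so that distinct elements $d_0,\dots,d_{L-1}$ satisfy $\mathsf{Step}(d_t,d_{t+1})$ for $t<L-1$ and $\mathsf{Reset}(d_{L-1},d_0)$.*

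Take $L$ larger than the running time. Use the natural numbers as elements, with $n\cdot\mathsf{pred}=\max(n-1,0)$ and the appropriate $n\cdot\mathsf{zero}$. Take fresh $d_0>\dots>d_{L-1}$, and give $d_t$ the three fields of the $t$-th configuration.

For each step, take a fresh $w$, a fresh $u$ for each test state, and the number $a_i+1$ for each increment of counter $i$. Use a fresh element for each configuration described in the formulas $\theta_q$, with one exception: for the configuration selected by the actual state and counter values, use $d_{t+1}$, whose fields are already correct. Define the products as the formulas prescribe. No product receives two values, which proves the claim.

Now let $\Sigma$ consist of the two rules
$$\mathsf{Date}(x_1,d)\wedge\mathsf{Date}(x_2,d')\wedge\varphi(d,d')\to\mathsf{pref}(x_1,x_2),\qquad\varphi\in\{\mathsf{Step},\mathsf{Reset}\}.$$
The first decreases the date, and the second cannot apply twice in succession, so each is acyclic. By Claim A, a $\rhd$-cycle implies that $M$ halts. If $M$ halts, choose a simple cycle $\alpha_0,\dots,\alpha_{L-1}$ of $G_{\mathcal T}$ with $L$ large. These are not $R$-facts, so we may apply Claim B and give $\alpha_t$ the date $d_t$. This is a $\rhd$-cycle, and Lemma 1 concludes the proof. ∎

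**Proof of Theorem 3.** We reuse these formulas, with $R$ now the role of $\mathcal T_1$. Define
$$[y=z\Rightarrow\varphi]:=\exists v,v'\,\big(v\cdot y=d\wedge v'\cdot y=d'\wedge\varphi(v\cdot z,\,v'\cdot z)\big).$$
If $y=z$, this implies $\varphi(d,d')$. It can be satisfied with fresh $v,v'$ in either of two situations: $\varphi(d,d')$ holds, or $y\ne z$ and $\varphi$ holds of some pair. Take the rule with body
$$\begin{aligned}&x_1=\mathsf{id}(R(y_1,z_1))\wedge x_2=\mathsf{id}(R(y_2,z_2))\wedge\mathsf{Date}(x_1,d)\wedge\mathsf{Date}(x_2,d')\\&\wedge\ d\ne d'\wedge[z_1=y_2\Rightarrow\mathsf{Step}]\wedge[y_1=z_2\Rightarrow\mathsf{Reset}].\end{aligned}$$
It only relates distinct facts, and distinct conflicting facts satisfy $z_1=y_2$ or $y_1=z_2$. By Claim A, a cycle implies that $M$ halts.

Conversely, suppose $M$ halts, and apply Claim B with $L\ge5$. Take fresh $e_0,\dots,e_L$, distinct except that $e_{L-1}=e_1$. The facts $\alpha_t=R(e_t,e_{t+1})$, for $0\le t<L$, are distinct and form a cycle of $G_{\mathcal T_1}$. Give $\alpha_t$ the date $d_t$. Each pair $(\alpha_t,\alpha_{t+1})$ with $t<L-1$ has $z_1=y_2$ and $y_1\ne z_2$. The pair $(\alpha_{L-1},\alpha_0)$ has $y_1=z_2$ and $z_1\ne y_2$. All conditionals can thus be satisfied, giving a $\rhd$-cycle. ∎

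For Theorem 4 we use an intermediate formalism. A *program* has registers $r_1,\dots,r_n$ and finitely many *instructions*. An instruction is a conjunction of atoms using $=$, $\ne$ and $<$. Its terms are built from constants, old and new register values $r_j,r'_j$, and unary symbols $\mathsf{next}$ and $\mathsf{label}$.

An interpretation provides a linearly ordered set of values, a set of labels, a map $\mathsf{next}$ from values to values, and a map $\mathsf{label}$ from values to labels. Distinct constants are interpreted differently, and labels are only tested for equality with labels. A *loop* is a nonempty cyclic sequence of register tuples, in some interpretation, each related to the next by an instruction.

**Lemma 4.** *Let $\mathcal T$ have long cycles. Consider programs (a) without function symbols, (b) using only $\mathsf{next}$, if $\mathcal S$ is recursive, or (c) using both symbols, if $\mathcal S$ is branching. From such a program one can compute in polynomial time a ruleset that is $(\mathcal T,\mathcal S)$-acyclic iff the program has no loop. The ruleset is order-free if the program is, and its data predicates have arity at most the maximum in $\mathcal T$.*

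*Proof.* We first make the length of loops adjustable. Add a register $z$, conjoin $z=0$ to each instruction, and add the *waiting* instruction $z=1\wedge z'=0\wedge\bigwedge_jr'_j=r_j$. Waits cannot be consecutive, so deleting them from a loop leaves a loop of the original program. Conversely, an original loop of length $\ell$ gives one of every length $L\ge\ell$: repeat it $\lfloor L/\ell\rfloor$ times and insert $L\bmod\ell$ waits at distinct places.

Let $A,B,E$ be fresh unary data predicates. Each edge in the graph of $\mathcal S$ yields a unary operation. For $\mathsf{ind}\to\mathsf{id}$, use $a\mapsto A(a)$. For an edge of a keyed predicate, fix the other arguments to constants, or to ground $E$-facts at positions of sort $\mathsf{id}$.

Choose a value sort $s$ as follows. In case (a), take the value sort of $\mathsf{Date}$. In case (b), take a value sort on a simple cycle. In case (c), take a non-plain simple cycle. If it contains $\mathsf{ind}$, let $s=\mathsf{ind}$. Otherwise it also avoids $\mathsf{id}$, and we let $s$ be a sort at which plainness fails. We represent the program's symbols by composite operations:

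- Register $j$ of a fact $P(\vec a)$ is $g(P_j(\vec a))$. Here $g$ is the composite along a path from $\mathsf{id}$ to $s$, and $P_j$ is a fresh predicate for each $P$ and $j$.
- $\mathsf{next}$ is the composite around the chosen cycle, starting at $s$.
- If $s=\mathsf{ind}$, then $\mathsf{label}(a)$ is the date of $B(a)$. Otherwise, let $F$ be the first predicate applied by $\mathsf{next}$. If $F$ has $k\ge2$, then $\mathsf{label}$ is that first operation with one fixed argument changed. If $k=1$, then $s$ is an argument sort of another keyed predicate, and $\mathsf{label}$ is its operation.

These composites can be given arbitrary values simultaneously. Indeed, suppose we are given an interpretation, and register tuples for some distinct facts over the predicates of $\mathcal T$. Each composite ends with a keyed predicate. Evaluate it at each required argument, giving the prescribed value to the last application of a keyed predicate and a fresh value to each earlier one. The first applications are pairwise distinct, by the choice of the predicates and of $\mathsf{label}$. Every later application has an argument containing a fresh value created for it alone. So no application receives two values.

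For each instruction and each pair $P,P'$ of predicates of $\mathcal T$, create a rule whose body contains $x_1=\mathsf{id}(P(\vec u))$, $x_2=\mathsf{id}(P'(\vec v))$, and the instruction applied to the registers of these facts. Spell out the composites with additional variables and remove equalities by substitution, dropping the rule if this is contradictory.

A $\rhd$-cycle gives a loop. Conversely, if there is a loop, there is one whose length equals that of a simple cycle of $G_{\mathcal T}$. Assigning its tuples to the facts of that cycle gives a $\rhd$-cycle. Apply Lemma 1. ∎

**Proof of Theorem 4.** By Lemma 4, it suffices to construct programs.

*(a)* Take a deterministic polynomial-space machine for a PSpace-complete language, and an input on which it has fewer than $2^m$ configurations, with $m$ polynomial. Use one register for the state and head position, one per tape cell, and $m$ for the bits of a counter.

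For each transition, head position and $i\le m$, include an instruction that checks that the transition applies, that bits $1,\dots,i-1$ are $1$, and that bit $i$ is $0$. It performs the transition, flips these $i$ bits, and copies the other registers. Also include *reset* instructions, which require an accepting state and install the initial configuration with counter zero.

In a loop without resets, the highest bit ever flipped would only change from $0$ to $1$, which is impossible. Between a reset and the next one, the loop follows the true computation, which must therefore accept. Conversely, an accepting computation followed by a reset is a loop. Since PSpace is closed under complement, hardness follows.

*(b)* For a two-counter machine, use registers $\mathit{state},c_1,c_2,t$. Translate the operations on counter $i$ as follows:

- increment: $c_i'\ne0\wedge\mathsf{next}(c_i')=c_i$;
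- zero branch: $c_i=0\wedge c_i'=0$;
- nonzero branch: $c_i\ne0\wedge c_i'=\mathsf{next}(c_i)$.

Each such instruction also checks and updates the state, copies the other counter, and requires $t'<t$. A reset requires state $q_f$ and installs $(q_0,0,0)$, leaving $t'$ unconstrained.

Every loop contains a reset. After it, the value of counter $i$ is the least $n$ with $\mathsf{next}^n(c_i)=0$, and the instructions maintain this invariant. Thus a loop implies halting. A halting computation gives a loop with counters in $\mathbb N$ and $\mathsf{next}(n)=\max(n-1,0)$.

*(c)* Consider a deterministic one-tape Turing machine. A configuration consists of a state and two arbitrary infinite words: the tape to the left of the head, read outwards, and the tape from the head rightwards. It is *periodic* if the machine returns to it after a positive number of steps. In this moving-tape model, the existence of a periodic configuration is undecidable (Kari and Ollinger 2008; see also Cassaigne, Ollinger, and Torres-Avilés 2017).

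Use registers $\mathit{state},l,r$. A transition from $p$ to $p'$ that reads $a$ and writes $b$ becomes
$$\mathit{state}=p\wedge\mathit{state}'=p'\wedge\mathsf{label}(r)=a,$$
conjoined with the following, according to its move:

- stay: $l'=l\wedge\mathsf{label}(r')=b\wedge\mathsf{next}(r')=\mathsf{next}(r)$;
- right: $\mathsf{label}(l')=b\wedge\mathsf{next}(l')=l\wedge r'=\mathsf{next}(r)$;
- left: $l'=\mathsf{next}(l)\wedge\mathsf{label}(r')=\mathsf{label}(l)\wedge\mathsf{label}(\mathsf{next}(r'))=b\wedge\mathsf{next}^2(r')=\mathsf{next}(r)$.

In any interpretation, a value $v$ denotes the word $\mathsf{label}(v)\,\mathsf{label}(\mathsf{next}(v))\cdots$, where labels outside the alphabet are read as a fixed letter. Each instruction performs a correct step on the denoted configurations, so a loop gives a periodic configuration. Conversely, take the infinite words and the states as values, with $\mathsf{label}$ and $\mathsf{next}$ as head and tail on words. A periodic configuration then gives a loop. ∎

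### A.4 Proofs for Section 5

**Proof of Theorem 5.** Let $k\ge2$ bound the length of simple cycles of $G_{\mathcal T}$. A shortest $\rhd$-cycle repeats no fact, so it has length at most $k$. There are $O(|\Sigma|^k)$ cycle formulas of such lengths, and we test each by Lemma 2. ∎

**Proof of Theorem 6.** To generate a subworld, replace the generating facts by their arguments and process the sorts in topological order. There is a fixed number of sorts. With bounded arity, each stage increases the size polynomially. So the subworld generated by two facts and an assignment of one link has size polynomial in $|\Sigma|$. Call worlds within this bound *small*.

We search nondeterministically for a cycle, storing two facts $\alpha,\beta$ and the world $\langle\alpha,\beta\rangle$. Initially we guess these with $\alpha=\beta$. At each round, we guess a small world extending $\langle\alpha,\beta\rangle$, a fact $\gamma$, and an assignment of a link witnessing $\beta\rhd\gamma$. We accept if $\gamma=\alpha$. Otherwise we continue with $\alpha,\gamma$ and $\langle\alpha,\gamma\rangle$.

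If some world has a cycle, its subworlds provide an accepting run. Conversely, by induction on the rounds, the stored world extends to one with a chain from $\alpha$ to $\beta$. For the inductive step, apply Lemma 3 to that extension and the newly guessed world, over $\langle\alpha,\beta\rangle$. Acceptance therefore yields a cycle.

Savitch's theorem gives the PSpace bound. With unbounded arity, the size bound is still computable, so the search space is finite. ∎

**Proof of Theorem 7.** A cycle gives chains of every length. For the converse, assume there are chains of every length. We ignore the orders, as the rules do not use them, and construct a cycle in three steps.

*Step 1: there are countably many isomorphism types of pairs $(\langle\alpha\rangle,\alpha)$.* All simple cycles of the schema are plain, so no edge leaves a cycle. The sorts outside cycles are thus generated acyclically and have finitely many elements in $\langle\alpha\rangle$. The other elements are generated from finitely many elements $g_1,\dots,g_r$ by one unary map $f$, the union of the keyed predicates on cycles.

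For each $i$, record the first $a$, if any, such that $f^a(g_i)=f^b(g_j)$ with either $j<i$, or $j=i$ and $b<a$. Record also one such pair $(j,b)$. These finite data determine all equalities between the elements $f^a(g_i)$. Each type thus has a finite description.

*Step 2: some chain can be repeated indefinitely.* Up to isomorphism, worlds are the models of a many-sorted first-order theory. It says that the constants are distinct and that every fact is built in exactly one way from a predicate of $\Pi$ and a tuple. The relation $\rhd$ is definable in it.

Let $X$ be the space of complete first-order types of infinite chains $\alpha_0\rhd\alpha_1\rhd\cdots$. It is a closed subset of a Stone space, hence compact and Hausdorff. It is nonempty by the compactness theorem. The shift, which drops $\alpha_0$, is a continuous map on $X$. By compactness and Zorn's lemma, there is a minimal nonempty closed set $Y\subseteq X$ that the shift maps into itself.

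For an isomorphism type $\tau$, let $Y_\tau$ contain the members of $Y$ in which $(\langle\alpha_0\rangle,\alpha_0)$ has type $\tau$. This set is closed, because $\tau$ is specified by the predicate of $\alpha_0$ and by equalities and inequalities between terms in its arguments. By Step 1 and the Baire category theorem, some $Y_\tau$ contains a nonempty set $O$ that is open in $Y$.

Take a point of $O$. By minimality, the closure of its positive shifts is $Y$, so one of these shifts lies in $O$. We obtain a world with a chain $\alpha_0\rhd\dots\rhd\alpha_n$, $n\ge1$, such that
$$(\langle\alpha_0\rangle,\alpha_0)\cong(\langle\alpha_n\rangle,\alpha_n).$$
Let $\varphi$ be the chain formula of the links it uses, with first variable $x$ and last variable $x'$. By Lemma 3, we can repeatedly attach a copy of the world along this isomorphism. Hence every finite concatenation of copies of $\varphi$ is satisfiable.

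*Step 3: the repeated chain can be closed.* Let $V$ be the set of variables and constants of $\varphi$. Take one copy of $\varphi$ for each $i\in\mathbb Z$, with terms $(v,i)$. Equate $(x',i)$ with $(x,i+1)$. Also equate $(c,i)$ with $(c,i+1)$ for each constant $c$, regarding both as occurrences of $c$. The least congruence $\approx$ is invariant under shifting indices. It does not clash, since a clash would be derived from finitely many copies.

For $u,v\in V$, put
$$\Delta(u,v)=\{d\in\mathbb Z:(u,0)\approx(v,d)\}.$$
Each $\Delta(u,u)$ is a subgroup of $\mathbb Z$, and $\Delta(u,v)$ is empty or a coset of it. Choose $N\ge1$ belonging to all the nonzero subgroups $\Delta(u,u)$, with $N>2|d|$ whenever some $\Delta(u,v)$ equals $\{d\}$. Then:

$(*)$ If several sets $\Delta(u,v)$ meet the same residue class modulo $N$, they have a common element in that class.

Indeed, the infinite ones contain the whole class, and the singletons among them coincide.

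On $V\times\mathbb Z_N$, let $(u,i)\approx_N(v,j)$ iff $\Delta(u,v)$ meets the class of $j-i$. This is an equivalence relation, and it contains the equalities of the cycle formula made of $N$ copies of $\varphi$. Each implication in (C1) and (C2) concerns two copies of $\varphi$. By $(*)$, its premises lift simultaneously to two copies indexed by integers. Its conclusion holds there and projects back. So $\approx_N$ is a congruence.

A clash between constants or predicates would lift to a clash of $\approx$. If $(u,i)\approx_N(v,i)$, then $\Delta(u,v)$ contains a multiple of $N$, and hence contains $0$ by the choice of $N$. So no inequality is violated. There are no comparisons. By Lemma 2, the cycle formula is satisfiable, and Lemma 1 gives a $\succ$-cycle.

Finally, to decide acyclicity, test all cycle formulas and chain formulas of length $n$, for $n=1,2,\dots$. Reject when some cycle formula is satisfiable, and accept when no chain formula is. By the equivalence just proved, this procedure terminates with the correct answer. ∎
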